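# A Short Proof That Symmetry Strengthens Lift-and-Project on the Fractional Stable Set Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Au and Tunçel found two seven-node graphs, one of them perfect, for which two rounds of the Lovász–Schrijver operator $N$ give a strictly tighter relaxation of the stable set polytope than two rounds of the nonsymmetric operator $N_0$. We prove their theorem, with the same graphs and the same separating point, directly from the definitions. The proof consists of two convex combinations and a double count. It needs no certificate matrix to be checked, no duality and no description of the first relaxation by odd cycles. We then extend the argument to obtain, for each $k\ge2$, a perfect graph on $k+5$ nodes on which the operators differ after $k$ rounds.

**Keywords:** stable set polytope, Lovász–Schrijver operators, lift-and-project
**AMS Subject Classification:** 90C10, 90C27

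## 1 Introduction

Lift-and-project methods tighten the linear relaxation of a 0,1 program by introducing variables that stand for the products $x_ix_j$ and then projecting them away. We are concerned with what is gained by requiring the variables for $x_ix_j$ and $x_jx_i$ to agree.

Let $P\subseteq[0,1]^n$ be a nonempty polytope, and let $e_j$ be the $j$th unit vector. Call an $n\times n$ matrix $X$ a *certificate* for $x\in[0,1]^n$ over $P$ if

$$\operatorname{diag}(X)=x,\qquad Xe_j\in x_jP,\qquad x-Xe_j\in(1-x_j)P\qquad\text{for all } j.$$

The polytope $N_0(P)$ consists of the points that have a certificate, and $N(P)$ of those that have a symmetric one. These are the operators of Lovász and Schrijver [6], written without the homogenizing row and column. Both preserve inclusion, and $N(P)\subseteq N_0(P)\subseteq P$.

For a graph $G$, put

$$\mathrm{FRAC}(G):=\left\{x\in[0,1]^{V(G)}:\ x_u+x_v\le1\text{ for all }\{u,v\}\in E(G)\right\}.$$

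We write $N_0^k(G)$ and $N^k(G)$ for the results of $k$ rounds of the two operators on $\mathrm{FRAC}(G)$. Lovász and Schrijver showed that one round of either operator gives the odd-cycle polytope $\mathrm{OC}(G)$. Goemans and Tunçel [4] studied general conditions under which the operators agree, and Lipták and Tunçel [5] proposed the following.

*$N$-$N_0$ Conjecture:* $N^k(G)=N_0^k(G)$ for every graph $G$ and every $k$.

Au and Tunçel [2] refuted the conjecture at $k=2$ (see also Au's thesis [1]). Theirs is the simplest proof we know of. To place a point in $N_0^2(G)$, they display an $8\times8$ matrix and leave fourteen vectors to be tested against the odd-cycle description of $N_0(G)$. To exclude the point from $N^2(G)$, they characterize the valid inequalities of $N(P)$ by duality and supply twelve multipliers.

In Section 3 we give a shorter proof of this result. The graphs and the point are those of [2]. The new ingredient is a family of five stable sets such that subtracting any two of them from one fixed vector gives twice a point of $\mathrm{FRAC}(G)$. This handles both rounds of $N_0$, and replaces the matrix, the fourteen tests and the odd-cycle theorem. For the exclusion, we recast the multipliers of [2] as a double count, so that their characterization of valid inequalities is not needed. Section 4, which the main proof does not use, treats every $k\ge2$.

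## 2 Preliminaries

We write $\bar e$ for the all-ones vector, $\chi^S$ for the incidence vector of a set $S$, and $x(S):=\sum_{i\in S}x_i$. We say that $x$ *splits at $j$ over $P$* if $x$ is a convex combination of points of $P$, each with $j$th coordinate 0 or 1.

The following elementary facts are due to Lovász and Schrijver [6]; the disjunctive viewpoint goes back to Balas (see [3]). We include the proofs.

**Lemma 1.**

*(i) A point lies in $N_0(P)$ if and only if it splits over $P$ at every coordinate. In particular, $\chi^S\in N_0^k(G)$ for every stable set $S$ and every $k$.*

*(ii) If $C$ is a clique of at most $k+2$ nodes, then $x(C)\le1$ is valid for $N_0^k(G)$, and hence for $N^k(G)$.*

*Proof.* (i) Given a certificate, normalizing the terms of $x=Xe_j+(x-Xe_j)$ gives a split at $j$; a term of weight zero is omitted. Conversely, given a split at $j$, let $Xe_j$ be the sum of its weighted terms whose points have $j$th coordinate 1. Their weights add up to $x_j$, so the conditions on column $j$ hold.

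(ii) The case $k=0$ is the definition of $\mathrm{FRAC}(G)$. For $k\ge1$, split at some $j\in C$. A point with $j$th coordinate 1 vanishes on $C\setminus\{j\}$. For a point with $j$th coordinate 0, apply induction to $C\setminus\{j\}$. □

## 3 Counter-examples to the $N$-$N_0$ Conjecture

Let $G_2$ be the graph on $\{1,\dots,7\}$ formed by the two cliques

$$T:=\{1,2,7\},\qquad K:=\{3,4,5,6,7\}$$

and the two further edges $\{1,5\}$ and $\{2,3\}$. Let $G_1$ be $G_2$ with the edge $\{3,5\}$ deleted.

**Theorem 2** (Au and Tunçel [2]). *For $G=G_1$ and for $G=G_2$,*

$$\bar x:=\tfrac15[2,2,1,2,1,1,1]^T\in N_0^2(G)\setminus N^2(G).$$

*Proof.* **The point lies in $N_0^2(G)$.** Let $w:=\bar e+e_1$, and consider the five stable sets

$$\mathcal S:=\big\{\{1,3\},\ \{1,4\},\ \{1,6\},\ \{2,5\},\ \{7\}\big\}.$$

Every node other than 1 lies in exactly one of them. For distinct $S,S'\in\mathcal S$, the point

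$$y:=\tfrac12\big(w-\chi^S-\chi^{S'}\big)$$

belongs to $\mathrm{FRAC}(G)$. Indeed, all its entries are 0 or $\frac12$, except that $y_1=1$ when $S\cup S'=\{2,5,7\}$, and then $y$ vanishes on all neighbours of node 1.

Now let $z^S:=\frac13(w-\chi^S)$. For every $S'\in\mathcal S\setminus\{S\}$ and the corresponding $y$, we have

$$z^S=\tfrac13\chi^{S'}+\tfrac23\,y. \tag{1}$$

Given a node $i\ne1$, choose $S'$ so that $i\in S\cup S'$; then $y_i=0$. For $i=1$, choose $S'$ so that node 1 lies in both or neither of $S,S'$; then $y_1\in\{0,1\}$. Thus $z^S$ splits at every node over $\mathrm{FRAC}(G)$, and $z^S\in N_0(G)$.

Next, $5\bar x=\chi^{\{2,4\}}+w$ and $\{2,4\}$ is stable. So, for every $S\in\mathcal S$,

$$\bar x=\tfrac15\chi^{\{2,4\}}+\tfrac15\chi^S+\tfrac35\,z^S. \tag{2}$$

Given a node $j\neq1$, choose $S$ containing $j$. Then $z^S_j=0$, so (2) is a split at $j$ over $N_0(G)$. The automorphism $(1\,2)(3\,5)$ of $G$ fixes $\bar x$ and turns the split at node 2 into one at node 1. Hence $\bar x\in N_0^2(G)$.

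**The point does not lie in $N^2(G)$.** Since $\bar x(T)=1$ and $\bar x(K)=\frac65$, it suffices to show that every $x\in N^2(G)$ with $x(T)=1$ satisfies $x(K)\le1$. Let $X$ be a symmetric certificate for $x$ over $N(G)$.

For each $j\in K$, the triangle inequality for $T$, applied to $x-Xe_j$, reads $1-\sum_{i\in T}X_{ij}\le1-x_j$.

For each $i\in T$, the column $Xe_i$ vanishes at the neighbours of $i$, by the edge inequalities and $X_{ii}=x_i$. The remaining nodes of $K$ are $\{3,4,6\}$, $\{4,5,6\}$ and $\{7\}$ for $i=1,2,7$, respectively. These are cliques of at most three nodes, so $\sum_{j\in K}X_{ji}\le x_i$ by Lemma 1(ii). Therefore

$$x(K)\ \le\ \sum_{j\in K}\sum_{i\in T}X_{ij}\ =\ \sum_{i\in T}\sum_{j\in K}X_{ji}\ \le\ x(T)\ =\ 1, \tag{3}$$

where the first equality uses the symmetry of $X$. □

Since $N(G)=N_0(G)=\mathrm{OC}(G)$ by [6], the theorem can also be read as $N(\mathrm{OC}(G))\subsetneq N_0(\mathrm{OC}(G))$ for these two graphs.

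**Remark 3.** The certificate obtained from (2) agrees with the matrix of [2] in every column but that of node 6. Their inequality can be recovered as well. Without the assumption $x(T)=1$, the same count over $\{1,2\}\times\{3,4,5,6\}$ gives

$$\sum_{j=3}^6\big(x(T)+x_j-1\big)\le x_1+x_2,$$

which is $[3,3,1,1,1,1,4]\,x\le4$.

### 3.1 The perfect graph case

The nodes of $G_2$ are covered by the cliques $\{1,2\}$ and $K$. So $G_2$ is the complement of a bipartite graph, and is perfect by Kőnig's theorem. Theorem 2 therefore includes the conclusion of [2] that the conjecture fails within the class of perfect graphs.

## 4 Later rounds and the rank conjecture

Let $H_k$ be the graph obtained from $G_2$ by replacing nodes 4 and 6 with a set $R$ of $k$ nodes. Its edges are those of the cliques $T=\{1,2,7\}$ and $K:=\{3,5,7\}\cup R$, together with $\{1,5\}$ and $\{2,3\}$. It has $k+5$ nodes and is perfect for the same reason as $H_2=G_2$.

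**Theorem 4.** *For every $k\ge2$, $N^k(H_k)\ne N_0^k(H_k)$.*

*Proof.* Write $P_m:=N_0^m(H_k)$. Let $\mathcal S$ consist of the stable sets $\{2,5\}$, $\{7\}$ and $\{1,q\}$ for $q\in R\cup\{3\}$.

*Step 1. If $\mathcal F\subseteq\mathcal S$ has $m+3$ members, where $m\ge0$, and at most one of them avoids node 1, then*

$$v_{\mathcal F}:=\sum_{S\in\mathcal F}\chi^S-e_1\in(m+2)P_m.$$

For $m=0$, the entries of $\frac12v_{\mathcal F}$ are 0 or $\frac12$, except that the first entry is 1 when all three members contain node 1. In that case the vector vanishes on the neighbours of node 1. So it lies in $P_0$.

Let $m\ge1$ and fix a node $i$. Let $S$ be the member of $\mathcal F$ containing $i$ if $i\neq1$, and the member avoiding node 1 if $i=1$. If there is no such member, take any $S\in\mathcal F$. By induction, $\frac1{m+1}v_{\mathcal F\setminus\{S\}}\in P_{m-1}$. Its $i$th coordinate is 0 if $i\ne1$, and 1 if $i=1$. Thus $v_{\mathcal F}=\chi^S+v_{\mathcal F\setminus\{S\}}$, divided by $m+2$, is a split at $i$.

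*Step 2. If $L\subseteq R$ and $|L|=\ell$, then*

$$u_L:=\tfrac12(e_1+e_2)+\chi^{\{3,5,7\}}+\sum_{q\in L}\big(\chi^{\{1,q\}}+\chi^{\{2,q\}}\big)\in(2\ell+2)P_\ell.$$

For $\ell=0$, the entries of $\frac12u_L$ lie in $[0,\frac12]$. Let $\ell\ge1$ and fix a node $j$. If $j\in R$, choose $q\in L$, taking $q=j$ when $j\in L$. Then $u_{L\setminus\{q\}}$ vanishes at $j$, and by induction

$$u_L=\chi^{\{1,q\}}+\chi^{\{2,q\}}+u_{L\setminus\{q\}},$$

divided by $2\ell+2$, is a split at $j$ over $P_{\ell-1}$.

If $j\notin R$, the automorphism $(1\,2)(3\,5)$ lets us assume $j\in\{2,5,7\}$. Let $S$ be whichever of $\{2,5\}$ and $\{7\}$ contains $j$. Let $\mathcal F$ consist of the other one and the sets $\{1,q\}$ for $q\in L\cup\{3\}$. Then $v_{\mathcal F}$ vanishes at $j$, and lies in $(\ell+1)P_{\ell-1}$ by Step 1. So

$$u_L=v_{\mathcal F}+\chi^S+\sum_{q\in L}\Big(\tfrac1{2\ell}\chi^{\{1,q\}}+\big(1-\tfrac1{2\ell}\big)\chi^{\{2,q\}}\Big),$$

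divided by $2\ell+2$, is again a split at $j$. This completes Step 2.

The point $x:=u_R/(2k+2)$ therefore lies in $N_0^k(H_k)$. It satisfies $x(T)=1$ and $x(K)=\frac{2k+3}{2k+2}>1$. The cliques $T$, $R\cup\{3\}$, $R\cup\{5\}$ and $\{7\}$ have at most $k+1$ nodes, so their inequalities are valid for $N^{k-1}(H_k)$. A symmetric certificate for $x$ over $N^{k-1}(H_k)$ would thus give $x(K)\le1$, exactly as in (3). Hence $x\notin N^k(H_k)$. □

Lipták and Tunçel [5] also made the weaker *Rank Conjecture*, that on every graph the two operators need the same number of rounds to reach the stable set polytope. That conjecture holds for perfect graphs (see [2, Section 4]), and Theorem 4 does not decide it in general.
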